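# Matching the Offline Optimum under Oblivious Crashes: Speedup 3.15 Suffices with Randomization and Stable Storage, and 2.32 Does Not

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $m$ identical machines that crash and restart while executing tasks from a shared repository. Tasks arrive online and have arbitrary sizes in a known interval. The question is how much faster the machines must run in order to complete as much load as an offline optimum, up to an additive constant. The best known bound independent of the sizes is $4$, for one machine and finitely many sizes.

We give a randomized distributed algorithm that achieves this with any speedup above $s_0\approx3.1462$, where $s_0-\ln s_0=2$. The guarantee is in expectation against an oblivious adversary and holds for every $m$. It assumes that each machine has a clock and private stable storage, and may idle. If all machines crash and restart together and $m$ is large enough, the algorithm can be made deterministic. The main tool is a prophet-type inequality for a single period between crashes. We also show that speedup $2.32$ is not enough for any randomized algorithm, even against an oblivious adversary. The exact threshold remains open.

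## 1 Introduction

When a machine crashes, the work invested in its current task is lost. A scheduler that cannot predict crashes therefore faces a conflict. Small tasks are likely to finish, but using long periods for them leaves a backlog of large tasks that may never fit again. Faster machines compensate for this lack of knowledge, at a cost in energy. A central question is how large a *speedup* $s$ makes an online algorithm *1-competitive*, that is, as productive as an offline algorithm running at speed 1.

We address this question in the parallel system of Zavou and Fernández Anta [1], where machines choose tasks from a passive repository and do not communicate. They ask whether 1-competitiveness is possible with $s<1+\rho$, where $\rho$ is the ratio between the largest and smallest task size. We study what random choices add, when the crashes and arrivals do not depend on their outcomes.

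**Related Work.** The repository model is due to Fernández Anta et al. [2], who studied the deterministic speedup threshold for two sizes. They also stated that speedup $7/2$ suffices for finitely many sizes, but Böhm et al. [3] gave a counterexample to the proof. In [1], speedup $1+\rho$ is shown to suffice for work-conserving algorithms that avoid redundant executions.

With one machine that keeps its state, the problem is packet scheduling under jamming [4]. Without speedup, the optimal deterministic ratio is known for every finite set of sizes [4,5], and it is extended to $m$ machines in [1]. The work closest to ours is [3]. It proves that speedup $4$ suffices for 1-competitiveness on one machine and that deterministic algorithms need speedup at least $(3+\sqrt5)/2\approx2.618$. It also gives ratio $s/(s+2)$ for $s<4$. Its authors note that the randomized impossibility result of [4] requires an adaptive adversary, and that oblivious adversaries had not been studied. Garncarek et al. [6] consider channels that fail simultaneously, for two sizes and no speedup.

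We use several known ideas. The spacing of queue positions comes from [2], and the division of an execution at critical times comes from [3]. Our weight update is a variant of the share updates of Herbster and Warmuth [7]. Choosing a plan against the current weights follows Blackwell [8] and max-weight scheduling [9]. Planning work for a known distribution of interruptions was studied in cycle stealing [10].

**Contributions.** Let
$$c(s)=s-1-\ln s ,$$
so that $c(s_0)=1$. Table 1 summarizes the results.

| Speedup | Completed-load ratio | Setting | Source |
|---|---|---|---|
| $s\ge1+\rho$ | $1$ | deterministic, $m$ machines | [1] |
| $s\ge4$ | $1$ | deterministic, one machine, finitely many sizes | [3] |
| $1\le s<4$ | $s/(s+2)$ | as in the previous row | [3] |
| $s>s_0$ | $1$ | randomized, $m$ machines | Th. 2 |
| $1<s\le s_0$ | any $\alpha<c(s)$ | randomized, $m$ machines | Th. 2 |
| $s>s_0$ | $1$ | deterministic, simultaneous crashes, large $m$ | Th. 3 |
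| $s\le2.32$ | less than $1$ | every randomized algorithm, on one fixed set of sizes | Th. 4 |

*Table 1. Theorems 2 and 4 are for oblivious adversaries. Theorems 2 and 3 use clocks, stable storage and idling, and allow all sizes in a known interval.*

Section 3 considers one period of random length $T$, in which a task of size $x$ is worth $xw(x)$ for a nondecreasing $w$. We prove that a fixed sequence of tasks, run at speed $s$, earns at least $c(s)\,\mathbb E[Tw(T)]$. Section 4 turns this inequality into an online algorithm for arbitrary arrivals and crashes. Its ratio exceeds $s/(s+2)$ for all $s\ge2.45$. Section 5 proves the negative result, using instances in which all tasks are present from the start and the period lengths are independent and identically distributed.

## 2 Model and Definitions

There are $m$ machines with ids $0,\dots,m-1$. The repository supports three instantaneous operations: *inject* adds a task, *get* returns the possibly empty set of pending tasks, and *inform* removes a completed task. At any instant, informs come first, then injections, then gets.

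**Tasks.** A task has an arrival time and a size in $[\pi_{\min},\pi_{\max}]$, where the bounds are known and $\pi_{\min}>0$. With speedup $s$, a task of size $x$ needs $x/s$ uninterrupted time. A task counts once, however often it is executed.

**Machine Crashes and Restarts.** An *adversarial pattern* lists all injections, crashes and restarts, finitely many in any bounded interval. A restart may occur at the instant of a crash, and a task finishing at that instant is completed. An *active period* of a machine lasts from a start or restart to the next crash. The adversary is *oblivious*: it knows the algorithm, but fixes the pattern independently of the random choices.

**Machine Capabilities.** Each machine has private random bits and a local clock, and may idle. It also has private *stable storage*, whose contents survive crashes. The algorithms of [1] use no such storage. In the jamming model the sender has it automatically.

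**Efficiency Measures.** Let $C_t(X)$ be the total size of the tasks completed by algorithm $X$ up to time $t$. An algorithm ALG with speedup $s$ is *$\alpha$-completed-load competitive* if
$$\mathbb E[C_t(\mathrm{ALG})]\ge\alpha\,C_t(X)-\Delta$$
for every pattern, every $t$, and every offline algorithm $X$ running at speed 1. The constant $\Delta$ may depend only on $m,s,\alpha,\pi_{\min},\pi_{\max}$.

## 3 One Active Period

Fix $s>1$ and a finite set $L$ of sizes. A *weight function on $L$* has the form $w(x)=\sum_{a\in L,\,a\le x}\mu_a$, with all $\mu_a\ge0$. A *plan* is a finite sequence $P=(x_1,x_2,\dots)$ of sizes from $L$. Its value in a period of length $T$ is
$$\mathrm{val}(P,T)=\sum_{j:\ x_1+\dots+x_j\le sT}x_j\,w(x_j).$$
A speed-1 machine earns at most $Tw(T)$, even if it knows $T$.

Let $T$ be a positive random variable with finitely many values. Define
$$F(y)=\Pr[T\ge y],\qquad V=\mathbb E[Tw(T)],\qquad H(t)=\max_{x\in L}\,w(x)\,F\Big(\frac{t+x}{s}\Big)\quad(t\ge0).$$
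Thus $H(t)$ is the best expected value per unit of work for a task started after work $t$. The function $H$ is nonincreasing. Rounding a size down to $L$ preserves $w$, and $w$ vanishes below $\min L$, so
$$H(t)\ge w(z)\,F\Big(\frac{t+z}{s}\Big)\qquad\text{for every real }z>0. \tag{1}$$

**Lemma 1.** *Some plan $P$ of total size at most $s\max T$ has $\mathbb E[\mathrm{val}(P,T)]\ge\int_0^\infty H(t)\,dt$.*

**Proof:** Set $S_0=0$. While $H(S_{j-1})>0$, let $x_j$ attain the maximum in $H(S_{j-1})$ and put $S_j=S_{j-1}+x_j$. Then $F(S_j/s)>0$, so $S_j\le s\max T$ and the process stops. The expected value is $\sum_jx_jH(S_{j-1})$. This is at least the integral, because $H$ is nonincreasing. ∎

We bound $\int H$ by considering pairs of period lengths. Let $\nu$ be the measure with atoms $\nu(z)=w(z)\Pr[T=z]$, and let $B(y)=\nu([y,\infty))$. Then $\int_0^\infty B(y)\,dy=V$. For $t>0$ define
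$$N(t)=(\nu\otimes\nu)\{(z,z'):\ s\min(z,z')-z\ge t\}.$$

**Lemma 2.** *If $N(t)>0$ then $H(t)>0$. With the convention $0/0=0$,*
$$\int_0^\infty\frac{N(t)}{H(t)}\,dt\le sV .$$

**Proof:** For an atom $z$ of $\nu$, write $y=(t+z)/s$. The condition defining $N(t)$ says that $z\ge y$ and $z'\ge y$. Hence
$$N(t)=\sum_z w(z)\Pr[T=z]\;\mathbf 1[y\le z]\,B(y).$$
In every nonzero term, (1) gives $H(t)\ge w(z)F(y)>0$. Divide by $H(t)$ and integrate each term, using $dt=s\,dy$:
$$\int_0^\infty\frac{N(t)}{H(t)}\,dt\le s\sum_z\Pr[T=z]\int_0^z\frac{B(y)}{F(y)}\,dy\le s\int_0^\infty B(y)\,dy .$$
The last step uses $\sum_{z\ge y}\Pr[T=z]\le F(y)$. ∎

**Lemma 3.** $\displaystyle\int_0^\infty\sqrt{N(t)}\,dt\ge\sqrt{s\,c(s)}\;V.$

**Proof:** Write $c=c(s)$. Lay the atoms of $\nu$ along $(0,\infty)$ in decreasing order, giving atom $z$ an interval of length $\nu(z)$. Let $z(b)$ be the atom at position $b$, and let $z(b)=0$ beyond the last interval. The function $z(\cdot)$ is nonincreasing and has integral $V$. For $b,b'>0$ put
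$$g(b,b')=s\,z(\max(b,b'))-z(b),\qquad K(b,b')=\Big(\frac{s}{\max(b,b')}-\frac1b\Big)^{+}.$$
For $t>0$, the set $\{g\ge t\}$ has area $N(t)$. We first compute $\iint gK$ and then bound it from above.

The kernel $K$ is homogeneous of degree $-1$, and
$$\int_0^1K(1,u)\,du=s-1,\qquad \int_0^1K(u,1)\,du=s-1-\ln s,\qquad \int_0^\infty K(1,u)\,du=s\ln s .$$
Therefore
$$\iint z(\max(b,b'))\,K=(2s-2-\ln s)V\qquad\text{and}\qquad\iint z(b)\,K=(s\ln s)V.$$
It follows that
$$\iint gK=2sc\,V. \tag{2}$$

The set $\{K\ge1\}$ is given by $b\le s-1$ and $b'\le sb/(1+b)$. Its area is
$$\int_0^{s-1}\frac{sb}{1+b}\,db=sc.$$
By homogeneity, $\{K\ge u\}$ has area $sc/u^2$. So every set $Z$ of area $a$ satisfies
$$\iint_ZK\le\int_0^\infty\min\Big(a,\frac{sc}{u^2}\Big)\,du=2\sqrt{sc\,a}.$$
Consequently,
$$\iint gK\le\int_0^\infty\Big(\iint_{\{g\ge t\}}K\Big)\,dt\le2\sqrt{sc}\int_0^\infty\sqrt{N(t)}\,dt .$$
Comparing this with (2) proves the lemma. ∎

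**Theorem 1.** *Let $s>1$, let $w$ be a weight function on a finite set $L$, and let $T$ be a positive random variable with finitely many values. Some plan $P$ of total size at most $s\max T$ satisfies*
$$\mathbb E[\mathrm{val}(P,T)]\ge c(s)\,\mathbb E[Tw(T)].$$

**Proof:** If $V=0$, take the empty plan. Otherwise, Lemma 3, the Cauchy–Schwarz inequality and Lemma 2 give
$$s\,c(s)V^2\le\Big(\int\sqrt N\Big)^2\le\int H\cdot\int\frac NH\le sV\int H .$$
Hence $\int H\ge c(s)V$, and Lemma 1 applies. ∎

**Corollary 1.** *For $s,L,w$ as above and any lengths $0<\tau_1<\dots<\tau_n$, there is a distribution on at most $n+1$ plans, each of total size at most $s\tau_n$, such that*
$$\mathbb E_P[\mathrm{val}(P,\tau_J)]\ge c(s)\,\tau_Jw(\tau_J)\qquad\text{for every }J\in\{1,\dots,n\}.$$

**Proof:** There are finitely many plans of total size at most $s\tau_n$. Consider the zero-sum game with payoff $\mathrm{val}(P,\tau_J)-c(s)\tau_Jw(\tau_J)$. By Theorem 1, every distribution on $J$ has a response with nonnegative expected payoff. The minimax theorem gives a distribution on plans that satisfies all $n$ inequalities. A vertex of the polytope of such distributions has at most $n+1$ nonzero coordinates. ∎

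## 4 Sufficient Speedup

Fix $s>1$ and $\alpha\in(0,1]$ with $\alpha<c(s)$. Choose $\varepsilon\in(0,1)$ so that $\sigma=s/(1+\varepsilon)$ satisfies $\sigma>1$ and $c(\sigma)\ge\alpha(1+\varepsilon)^3$.

### 4.1 Arbitrary Crashes

**Special Notation & Terminology.** Let $\tau_0=0$ and $\tau_j=\pi_{\min}(1+\varepsilon)^{j-1}$ for $j\ge1$. Let $k$ be the largest index with $\tau_k\le\pi_{\max}$. Fix $n\ge k$ with $\varepsilon\tau_n\ge\pi_{\max}$.

A task of size in $[\tau_i,\tau_{i+1})$ has *class* $i$ and *nominal size* $\tau_i$. The pending tasks of each class form a queue, numbered from 0 in order of arrival, with ties broken in a fixed way. A class is *available* when its queue holds at least
$$Q=2m^2+m\big(\lceil s\tau_n/\pi_{\min}\rceil+1\big)$$
tasks.

Each machine cuts its active periods into consecutive half-open *rounds* of length $\tau_n$. A crash may shorten the last round of a period. The *type* of a round is the largest $J\le n$ such that its length is at least $\tau_J$. Rounds and types depend only on the adversarial pattern.

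We use the constants
$$\Lambda=s\tau_{n+1},\qquad \eta=\frac{\varepsilon}{4\Lambda},\qquad \delta=\frac{\eta\varepsilon\alpha\pi_{\min}}4,\qquad \gamma_i=\Big(\frac\delta2\Big)^{k+1-i},\qquad \beta_i=\frac{\gamma_i}{2k}.$$
Note that $\delta<1$. Each machine stores weights $\mu_1,\dots,\mu_k$, initially 0. We put $\mu_{k+1}=1$ permanently and write $W_i=\sum_{j=i}^{k+1}\mu_j$.

> **Algorithm 1: WeightedPlan** (one round of machine $p$)
>
> 1. Get the pending tasks, and let $U$ be the set of available classes.
> 2. Put $L=\{\tau_i:i\in U\}$ and $w(x)=\sum_{i\in U,\ \tau_i\le x}\mu_i$. Draw a plan $P$ from the distribution of Corollary 1 for speed $\sigma$ and lengths $\tau_1,\dots,\tau_n$.
> 3. For each entry $\tau_i$ of $P$ in order, get the queue of class $i$, execute its task at position $2mp$, and inform the repository. Then idle until the round ends.
> 4. Let $J$ be the type of the round. *Credit* the longest prefix of $P$ with total at most $\sigma\tau_J$. Let $G_i$ be the total nominal size of the credited tasks of class at least $i$, and let $D_i=\alpha\tau_{J+1}\mathbf 1[i\le J]$.
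> 5. Update $\mu_1,\dots,\mu_k$ simultaneously:
> $$\mu_i'=\begin{cases}\mathbf 1[i\in U]\,\mu_i\,e^{\eta(D_i-G_i)}+\beta_iW_1,& i\le J,\\ \mu_i\,e^{-\eta G_i},& i>J.\end{cases}$$

*Algorithm description.* The weight $\mu_i$ grows when the machine falls behind on classes $i$ and above. Here $G_i$ is its gain on these classes, and $D_i$ is the demand it should meet. The machine writes $U$ and $P$ to stable storage, and makes a record whenever the elapsed time reaches some $\tau_j$. After a crash it can therefore perform steps 4 and 5 upon restart.

Real sizes are less than $1+\varepsilon$ times nominal sizes. Hence credited tasks finish within time $\tau_J$, and a whole plan fits in a full round. The value of $P$ at speed $\sigma$ and length $\tau_J$ is $\sum_{i\in U}\mu_iG_i$. Corollary 1 and the choice of $\varepsilon$ thus give, conditionally on the history before the plan is drawn,
$$\mathbb E\Big[\sum_{i\in U}\mu_iG_i\Big]\ge(1+\varepsilon)^2\sum_{i\in U}\mu_iD_i . \tag{3}$$

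**Lemma 4.** *Every task requested in step 3 exists, and no task is completed twice.*

**Proof:** During a round, each machine completes at most $s\tau_n/\pi_{\min}+1$ tasks. So a class that is available at the start keeps at least $2m^2$ tasks throughout.

An execution in class $i$ lasts at least $\tau_i/s$ and less than $2\tau_i/s$. While $p$ executes such a task, each other machine completes at most two tasks of that class. New tasks join the end of the queue. Hence, while the task is pending and being executed by $p$, its position stays in $(2m(p-1),2mp]$. No other machine selects a position in this range. ∎

The next two lemmas show that the weights stay bounded in expectation, and that a large deficit would make them large.

**Lemma 5.** *After any fixed number of rounds of a machine, $\mathbb E[W_l]\le2-\gamma_l$ for all $1\le l\le k+1$.*

**Proof:** Initially every $W_l$ equals 1, so the claim holds. Consider the next round, of type $J$, and put $j=\min(J,k)$.

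We have $0\le D_i,G_i\le\Lambda$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
$$e^{\eta(D_i-G_i)}\le1+\eta\big((1+\tfrac\varepsilon4)D_i-(1-\tfrac\varepsilon4)G_i\big).$$
Apply (3), using only one of its two factors $1+\varepsilon$. Because $(1+\frac\varepsilon4)-(1-\frac\varepsilon4)(1+\varepsilon)\le-\frac\varepsilon4$, we obtain, conditionally on the history,
$$\mathbb E\Big[\sum_{i\in U}\mu_ie^{\eta(D_i-G_i)}\Big]\le\sum_{i\in U}\mu_i-\delta\sum_{i\in U,\ i\le j}\mu_i .$$
Apart from the terms $\beta_iW_1$, a weight with $i\notin U$ vanishes if $i\le j$ and does not grow otherwise. Therefore
$$\mathbb E[W_1'\mid\text{history}]\le(1-\delta)W_1+\delta W_{j+1}+\tfrac12\gamma_jW_1 .$$

The index $j$ is not random, because the adversary is oblivious. For $l\le j$, the induction hypothesis and $\delta\gamma_{j+1}=2\gamma_j$ give
$$\mathbb E[W_l']\le\mathbb E[W_1']\le2(1-\delta)+\delta(2-\gamma_{j+1})+\gamma_j=2-\gamma_j\le2-\gamma_l .$$
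For $l>j$ we have $W_l'\le W_l$. ∎

**Lemma 6.** *Let $R$ be a sequence of consecutive rounds of a machine, each with $i\in U$. Then*
$$W_i^{\mathrm{after}}\ge\beta_i\,e^{-\eta\Lambda}\;W_i^{\mathrm{before}}\,\exp\Big(\eta\sum_R(D_i-G_i)\Big).$$

**Proof:** In a round of type less than $i$, we have $D_i=0$ and $W_i'\ge e^{-\eta G_i}W_i$, since $G_j\le G_i$ for $j\ge i$. This proves the lemma if all rounds of $R$ have type less than $i$.

Otherwise, use this bound up to the first round of type at least $i$. In that round,
$$\mu_i'\ge\beta_iW_i\ge\beta_ie^{-\eta\Lambda}W_i\,e^{\eta(D_i-G_i)}.$$
In every later round of $R$ we have $\mu_i'\ge\mu_ie^{\eta(D_i-G_i)}$. Finally, $W_i\ge\mu_i$. ∎

**Theorem 2.** *Let $s>1$ and $\alpha\in(0,1]$ with $\alpha<s-1-\ln s$. In the model of Section 2, with stable storage and an oblivious adversary, WeightedPlan is $\alpha$-completed-load competitive on any number of machines. In particular, it is 1-completed-load competitive for every $s>s_0$.*

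**Proof:** Fix a pattern, an offline algorithm $X$ and a time $t$. We may assume that all machines crash permanently at $t$. For every task completed by $X$, fix one successful execution and assign it to the round in which it starts.

A round of type $J<n$ ends with a crash. Its assigned tasks have class at most $J$ and total size at most $\tau_{J+1}$. In a round of type $n$, the total is at most $\tau_n+\pi_{\max}\le\tau_{n+1}$. So in every round, the assigned tasks of class at least $i$ have total size at most $D_i/\alpha$.

Now fix the outcomes of the random choices. Put $t_0=t$. For $i=1,\dots,k$, let $t_i$ be the supremum of the times in $[0,t_{i-1}]$ at which class $i$ is unavailable, or 0 if there are none. Let $R_{p,i}$ consist of the rounds of machine $p$ that start in $(t_i,t_{i-1}]$. Class $i$ is available at the start of each of them.

Every task of class $j$ completed by $X$ belongs to one of three groups.

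1. *It starts before $t_j$.* It was then injected before $t_j$. WeightedPlan completes all but at most $Q$ of the class-$j$ tasks injected before $t_j$ by time $t_j$.
2. *It starts at or after $t_j$, in a round that starts no later than $t_j$.* There is at most one such round per machine. These tasks have total size at most $m\Lambda$ for each $j$.
3. *Its round starts after $t_j$.* This round lies in $R_{p,i}$ for some $i\le j$, so the task is accounted for by $D_i$.

A task of class $j\ge i$ that is credited in $R_{p,i}$ is completed after $t_i\ge t_j$. By Lemma 4, these credited tasks are distinct from each other and from the tasks used to cover group 1. Their real sizes are at least their nominal sizes. Since $\alpha\le1$,
$$\alpha C_t(X)-C_t(\mathrm{ALG})\le kQ\pi_{\max}+km\Lambda+\sum_p\sum_{i=1}^k\sum_{R_{p,i}}(D_i-G_i). \tag{4}$$

For each $p$, the sequences $R_{p,k},\dots,R_{p,1}$ follow one another and contain all its rounds that start after $t_k$. Apply Lemma 6 to each in turn, using $W_k\ge1$ at the beginning and $W_{i-1}\ge W_i$ between sequences. This yields
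$$\sum_{i=1}^k\sum_{R_{p,i}}(D_i-G_i)\le k\Lambda+\frac1\eta\Big(\ln W_1^{\mathrm{final}}+\sum_{i=1}^k\ln\frac1{\beta_i}\Big).$$
This holds for every outcome of the random choices. The number of rounds of $p$ is fixed by the pattern, so Lemma 5 and Jensen's inequality give $\mathbb E[\ln W_1^{\mathrm{final}}]\le\ln2$. The expectation of the right side of (4) is therefore bounded independently of $t$, $X$ and the pattern. ∎

### 4.2 Simultaneous Crashes

When all machines have the same active periods, they can realize a distribution on plans by dividing the plans among themselves.

**Theorem 3.** *Let $s$ and $\alpha$ be as in Theorem 2. There is $m_0$, depending only on $s$, $\alpha$ and $\pi_{\max}/\pi_{\min}$, with the following property. If $m\ge m_0$ machines, with the capabilities of Section 2, always start, crash and restart together, then a deterministic algorithm is $\alpha$-completed-load competitive.*

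**Proof:** Take $m_0=\lceil(n+1)(1+1/\varepsilon)\rceil$. All machines have the same rounds and see the same set $U$, and we keep their weights equal. In step 2 they all compute the same distribution, on at most $n+1$ plans. A plan of probability $q$ is given to $\lceil(m-n-1)q\rceil$ machines, chosen by id. This uses at most $m$ machines, and the others take the empty plan.

In step 5, each machine replaces $G_i$ by its average $\bar G_i$ over all machines. It can compute this average from $J$ and the known plans. Since $(m-n-1)/m\ge1/(1+\varepsilon)$, inequality (3) gives
$$\sum_{i\in U}\mu_i\bar G_i\ge(1+\varepsilon)\sum_{i\in U}\mu_iD_i .$$
This is all that Lemma 5 needs, so Lemmas 5 and 6 hold with $\bar G_i$. The sum over machines in (4) is unchanged when $G_i$ is replaced by $\bar G_i$. The proof of Theorem 2 now applies without expectations. ∎

## 5 Necessary Speedup

We now show that a failure of the one-period inequality with constant 1 rules out 1-competitiveness, provided $T$ takes its values in $L$. The next lemma gives such a failure, and its proof is in the Appendix. A long geometric sequence of sizes forces a good plan to spend time on each of the last few. The resulting delay is too large for three further sizes.

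**Lemma 7.** *For $s=2.32$ there are a finite set $L$ with $\max L=2$, a weight function $w\le1$ on $L$, a random variable $T$ with values in $L$, and $\xi>0$, such that every plan $P$ satisfies*
$$\mathbb E[\mathrm{val}(P,T)]\le\mathbb E[Tw(T)]-\xi .$$

**Theorem 4.** *There are a finite set of sizes and a constant $\alpha_0<1$ such that, for every $m$ and every $s\le2.32$, no randomized algorithm is $\alpha_0$-completed-load competitive against an oblivious adversary. This holds even with a central scheduler, stable storage, simultaneous crashes, and all tasks injected at time 0.*

**Proof:** Take $L,w,T,\xi$ from Lemma 7, and let $r$ be large. Inject $m\lfloor r\Pr[T=x]\rfloor$ tasks of each size $x\in L$. Give all machines the same $r$ consecutive active periods, whose lengths are independent copies of $T$.

In a period of length $x$, let $X$ execute one task of size $x$ on each machine, as long as any remain. The number of periods of each length has variance at most $r$. So the expected load left by $X$ is $O(\sqrt r)$.

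Give a task of size $x$ the value $xw(x)\le x$. The injected value is $mr\,\mathbb E[Tw(T)]-O(1)$. Condition on the earlier periods and on all random bits of the online algorithm. The tasks that a machine would complete if the current period did not end then form a fixed plan, independent of the length of that period. By Lemma 7, the machine completes expected value at most $\mathbb E[Tw(T)]-\xi$ in the period. Idling or running more slowly cannot increase this value.

The expected value left pending is thus at least $mr\xi-O(1)$, and so is the expected load left pending. The total injected load is at most $2mr$. Fix a positive $\alpha_0\in(1-\xi/2,1)$. At the end of the last period, the expectation of $\alpha_0C_t(X)-C_t(\mathrm{ALG})$ grows linearly in $r$. For each $r$, some fixed choice of period lengths attains at least this expectation. ∎

## 6 Conclusions

For machines with stable storage and an oblivious adversary, the speedup threshold at which randomized algorithms match the offline completed load for all size ranges lies between $2.32$ and $s_0\approx3.1462$. Both bounds hold for every number of machines.

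The two bounds do not meet, but both come from the problem of Section 3, which has one machine, one period and no arrivals. One place where the upper bound may lose is Lemma 1, which replaces a sum by the integral below it. We also do not know whether speedup close to $s_0$ suffices without stable storage, or whether the plans can be sampled efficiently.

## Appendix: Omitted Proofs

**Proof of Lemma 7:** Let $s=2.32$ and $q=3/7$, so that $sq<1$. Choose $M\ge12$ with $8\cdot10^8\cdot0.9^{M-7}\le1/4$. Each size $x$ has a coefficient $e_x$ and a weight $w(x)$:

| $x$ | $2$ | $1.6$ | $1$ | $q^j$, for $1\le j\le M$ |
|---|---|---|---|---|
| $e_x$ | $1$ | $1$ | $300$ | $10^8\cdot0.9^j$ |
| $w(x)$ | $1$ | $10^{-2}$ | $10^{-4}$ | see below |

Let $x^-$ be the next size below $x$, with $w(x^-)=0$ for the smallest size. Choose $w(q),w(q^2),\dots$ positive and decreasing so quickly that
$$\sum_{x\in L}e_x\,s\,\frac{w(x^-)}{w(x)}\le\frac14. \tag{5}$$
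This is possible because the terms for $x=2$ and $x=1.6$ sum to less than $0.05$. Let $\Pr[T=x]$ be proportional to $e_x/(xw(x))$. It suffices to show that every plan $P$ satisfies
$$\sum_{x\in L}e_x\Big(\frac{\mathrm{val}(P,x)}{xw(x)}-1\Big)\le-\frac12. \tag{6}$$

Say that a task of $P$ *meets deadline $x$* if the prefix ending with it has total size at most $sx$. Let $Y_x$ be the value of the tasks of size at least $x$ that meet deadline $x$, divided by $xw(x)$. Then $Y_x\le s/w(x)$. By (5), smaller tasks contribute at most $1/4$ in total to (6). So it remains to prove that $10^8S+R\le-3/4$, where
$$S=\sum_{j=1}^M0.9^j\,(Y_{q^j}-1),\qquad R=300(Y_1-1)+(Y_{1.6}-1)+(Y_2-1).$$

*The geometric sizes.* Since $sq<1$, no task larger than $q^j$ meets deadline $q^j$. Hence $n_j:=Y_{q^j}$ is the number of tasks of size $q^j$ that meet it, and $n_j\in\{0,1,2\}$.

Suppose that $n_j=2$ and $j\le M-8$. The tasks counted by $n_{j+i}$ also meet deadline $q^j$, so
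$$\sum_{i\ge1}n_{j+i}\,q^i\le0.32 .$$
As $q>0.32$, we get $n_{j+1}=0$. As $q^2+\dots+q^8>0.3205$, there is a first $i\in\{2,\dots,8\}$ with $n_{j+i}\ne1$. This entry cannot be 2, because
$$\sum_{l=2}^{i-1}q^l+2q^i\ge\sum_{l\ge2}q^l=\frac9{28}>0.32 .$$
Thus $j$ starts a block $2,0,1,\dots,1,0$ of length at most 9, possibly with no ones. These blocks are disjoint, since each contains a 2 only in its first position. The block starting at $j$ contributes at most
$$0.9^j(1-0.9-0.9^8)\le-0.33\cdot0.9^j$$
to $S$. Outside the blocks, only the last eight terms can be positive. By the choice of $M$, we always have $10^8S\le1/4$.

**Case 1: $n_j=0$ for some $j\le4$.** This term, or the block that contains it, contributes at most $-0.33\cdot0.9^4<-0.2$ to $S$. Hence $10^8S\le-2\cdot10^7+1/4$. The bounds $Y_x\le s/w(x)$ give $R<10^7$, so $10^8S+R\le-3/4$.

**Case 2: $n_1,\dots,n_4\ge1$.** Four tasks of total size $q+q^2+q^3+q^4>0.72$ meet deadline 1. So the tasks of size at least 1 that meet deadlines $1$, $1.6$ and $2$ have total size less than $1.6$, $2.992$ and $3.92$, respectively. In particular, $Y_1\in\{0,1\}$.

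If $Y_1=0$, then $R\le-300+232+2.32<-1$.

If $Y_1=1$, a task of size 1 meets all three deadlines. Then no task of size 2 meets deadline $1.6$, and at most one task of size at least $1.6$ meets deadline 2. Hence $Y_{1.6}+Y_2\le1$, and $R\le-1$.

In both subcases $10^8S+R\le-3/4$, which proves (6). ∎
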